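# TWO-SIDED TAIL INEQUALITIES FOR POLYNOMIAL MARTINGALES WITH WEIBULL-TYPE DIFFERENCES, EXACT UP TO A CONSTANT FACTOR

Claude

*Autonomous unpublished manuscript*

*We consider multilinear forms of fixed degree in martingale differences whose unconditional tails have Weibull bounds. The forms have no diagonal terms, and their coefficients are non-random with unit $\ell_2$ norm. The largest possible tail of such a form was known up to an unspecified constant in the exponent. We find it up to a constant factor in the probability. The answer depends on the order of the factors, and it contains a power correction exactly when the first factor is required to be bounded. The result follows from estimates for more general tails, subject to a growth condition and, for the lower estimate, a smoothness condition.*

Mathematics Subject Classification: 60G42, 60E15, 60F10.

## 1. Introduction. Notation. Formulation of the problem.

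Fix $d\ge1$. Let $\xi(i,1),\dots,\xi(i,d)$, $i\ge1$, be $d$ sequences of real martingale differences relative to one filtration $F(i)$. The dependence between the sequences is arbitrary. For $n\le\infty$ let $I(d,n)$ be the set of integer vectors $I=(i_1,\dots,i_d)$ with $1\le i_1<\dots<i_d\le n$. Write $b\in B$ if $b(I)$ is a non-random array with $\sum b^2(I)=1$. The polynomial martingale is

$$Q_d=Q(d,n)=\sum_{I\in I(d,n)}b(I)\prod_{m=1}^d\xi(i_m,m).$$

Let $Q(d,k)$ be the part of this sum with $i_d\le k$, and put $Q_d^*=\sup_k|Q(d,k)|$. For $n=\infty$, $Q_d$ is the almost sure limit of $Q(d,k)$; under our conditions it exists by Theorem 2 and martingale convergence.

For a random variable $\eta$ write

$$|\eta|_p=(\mathbf E|\eta|^p)^{1/p},\qquad T(\eta,x)=\max\big(\mathbf P(\eta>x),\mathbf P(\eta<-x)\big).$$

Our basic condition is

$$T(\xi(i,m),x)\le\exp\big(-(x/K(m))^{q(m)}\big)\quad\text{for all }i,\ m\text{ and }x\ge0.\tag{1.1}$$

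Here $0<K(m)<\infty$ and $0<q(m)\le\infty$. For $q(m)=\infty$ the condition means $|\xi(i,m)|\le K(m)$. Let $S(\vec q,x)$ be the supremum of $T(Q_d,x)$ over all $n$, all $b\in B$ and all families satisfying (1.1). Put

$$K=\prod_{m=1}^dK(m),\qquad M_k=\Big(\frac k2+\sum_{m=1}^k\frac1{q(m)}\Big)^{-1},\qquad M=M_d.$$

Ostrovsky [1, Theorem 1] showed that, for large $x$, the quantity $-\log S(\vec q,x)$ lies between two unspecified multiples of $(x/K)^M$. **We determine $S(\vec q,x)$ itself up to a constant factor.** Define

$$A=K\sqrt{M_1M_2\cdots M_d},\qquad 
\nu=\begin{cases}0,&q(1)<\infty,\\ \displaystyle\frac12\prod_{k=2}^d\Big(1+\frac{M_{k-1}}{q(k)}\Big)^{-1},&q(1)=\infty.\end{cases}$$

**Theorem 1.** *For every $d\ge1$ and $\vec q\in(0,\infty]^d$ there are constants $0<C_1\le C_2<\infty$, depending only on $\vec q$, such that for all $x\ge0$*

$$C_1(1+L)^{-\nu}e^{-L}\le S(\vec q,x)\le C_2(1+L)^{-\nu}e^{-L},\qquad L=(x/A)^M.\tag{1.2}$$

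*The upper bound also holds for $\mathbf P(Q_d^*>x)$ whenever $b\in B$ and (1.1) holds.*

For example, if $d=2$ and $K=1$, then as $x\to\infty$

$$S((2,2),x)\asymp e^{-(2x^2)^{1/4}},\qquad S((2,\infty),x)\asymp e^{-(3x^2/2)^{1/3}},$$

$$S((\infty,2),x)\asymp x^{-1/6}e^{-(3x^2/4)^{1/3}}.$$

Thus the order of the factors matters, although $M$ is symmetric in $\vec q$.

Theorem 1 is a special case of two more general statements. Let $G$ be a standard normal variable and $\bar\Phi(s)=\mathbf P(G>s)$. For $a\ge0$ let $\mathcal P(a)$ be the class of continuous non-decreasing functions $\phi:[0,\infty)\to[0,\infty)$ such that $s^{-a}\phi(s)$ is positive and non-increasing on $(0,\infty)$. We replace (1.1) by

$$T\big(\xi(i,m),\phi_m(s)\big)\le\bar\Phi(s)\quad\text{for all }i,\ m\text{ and }s\ge0,\tag{1.3}$$

and define non-negative functions $Y_k$ by the recursion

$$Y_0=1,\qquad Y_k^2(s)=\int_0^s2v\,\phi_k^2(v)\,Y_{k-1}^2(v)\,dv.\tag{1.4}$$

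**Theorem 2** (upper bound). *Let $\phi_1,\dots,\phi_d\in\mathcal P(a)$ and $b\in B$, and let (1.3) hold. Then*

$$\mathbf P\big(Q_d^*>Y_d(s)\big)\le C(d,a)\,\bar\Phi(s),\qquad s\ge0.$$

**Theorem 3** (lower bound). *Let $\phi_1,\dots,\phi_d\in\mathcal P(a)$. Suppose that for large $s$ these functions are twice continuously differentiable and*

$$s|\phi_m''(s)|\le C\phi_m'(s).\tag{1.5}$$

*Then there is $c=c(\phi_1,\dots,\phi_d)>0$ with the following property. For each $s\ge0$ there are a finite $n$, an array $b\in B$ and symmetrically distributed martingale differences satisfying (1.3) for which*

$$\mathbf P\big(Q_d>Y_d(s)\big)\ge c\,\bar\Phi(s).$$

We now compare these results with earlier work. For $d=1$, under unconditional exponential moment assumptions, the right power of $x$ in the exponent was found by Lesigne and Volný [2] and, for general $q$, by Fan, Grama and Liu [3]. The constants in their upper and lower exponents differ. Moment estimates for $Q_d$ were developed further in [4]. Rio's inequality [5] gives the right growth of the moments for $d=1$, but not the constant $A$; see Remark 2. Giraudo [6] proved an exponential inequality for orthomartingales in terms of unconditional tails. The results of [7] concern independent variables, and the martingale results of [8] use conditional hypotheses. None of these papers identifies the constant in the exponent under (1.1) when some $q(m)$ is finite. The case $d=1$, $q=\infty$ of Theorem 1 is known: see Pinelis [11] and the work of Bentkus cited there.

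Several ingredients of our proofs are borrowed. The induction on the degree comes from [1]. The test functions $(x-y)_+^3$, and the passage from them to tails, are due to Eaton [9] and Pinelis [10]. Lemma 1 combines the classical splitting of a centered law into two-point laws with the idea of a Stein kernel [12]. Comparing integrated distribution functions by a maximum principle is a known method for nonlinear diffusion equations [13]. The examples in Theorem 3 are suggested by diffusions with rank-dependent coefficients [14].

We use the following standard properties of $r(s)=-\log\bar\Phi(s)$, $s\ge0$. It is convex, $s\le r'(s)\le s+1$, and $r''$ is bounded. As $s\to\infty$,

$$r(s)=s^2/2+\log s+O(1),\qquad r'(s)=s+O(1/s).\tag{1.6}$$

## 2. Main results: upper estimates.

The first lemma takes the place of Itô's formula for a jump of arbitrary size.

Let $\mu$ be a centered probability law with bounded support, and let $m=\int x_+d\mu=\int x_-d\mu$. If $m>0$, put

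$$\kappa_\pm=\frac1m\int x_\pm^2\,d\mu,\qquad \Sigma_\mu(x)=\frac12\big(x^2+\kappa_-x_++\kappa_+x_-\big).$$

If $m=0$, put $\Sigma_\mu=0$.

**Lemma 1.** *If $f\in C^1(\mathbb R)$ has a convex derivative and $l\ge0$, then*

$$\int xf(x)\,d\mu\le\int\Sigma_\mu f'\,d\mu,\qquad \int(\Sigma_\mu-l)_+\,d\mu\le\int(x^2-l)_+\,d\mu.$$

**Proof.** We may assume $m>0$. Write

$$\langle g\rangle=\frac1m\iint_{u,v>0}g(u,v)\,\mu(du)\,\mu(-dv).$$

If $h(0)=0$, then $\int h\,d\mu=\langle vh(u)+uh(-v)\rangle$. For $u>0$, the number $\Sigma_\mu(u)$ is the mean of $u(u+v)/2$ under the probability measure $m^{-1}v\,\mu(-dv)$ on $v>0$. A symmetric statement holds for $\Sigma_\mu(-v)$. The trapezoid inequality for the convex function $f'$ gives

$$\int xf\,d\mu=\big\langle uv\,(f(u)-f(-v))\big\rangle\le\Big\langle uv\,\frac{u+v}2\,\big(f'(u)+f'(-v)\big)\Big\rangle=\int\Sigma_\mu f'\,d\mu.$$

Now let $\Theta(x)=(x-l)_+$. By Jensen's inequality,

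$$\begin{aligned}\int\Theta(\Sigma_\mu)\,d\mu&\le\Big\langle v\,\Theta\Big(\frac{u^2+uv}2\Big)+u\,\Theta\Big(\frac{v^2+uv}2\Big)\Big\rangle\\&\le\frac12\big\langle v\Theta(u^2)+u\Theta(v^2)+(u+v)\Theta(uv)\big\rangle.\end{aligned}$$

Since $uv=(vu^2+uv^2)/(u+v)$, we have $(u+v)\Theta(uv)\le v\Theta(u^2)+u\Theta(v^2)$. The last expression is therefore at most $\int\Theta(x^2)\,d\mu$. ∎

Fix $\phi\in\mathcal P(a)$ and define $Y\ge0$ by

$$Y^2(s)=\int_0^s2v\,\phi^2(v)\,dv=s^2\int_0^12v\,\phi^2(sv)\,dv.$$

The second form shows that $Y(s)/s$ is non-decreasing, that $Y\in\mathcal P(a+1)$, and that $s\phi/\sqrt{a+1}\le Y\le s\phi$. Since $YY'=s\phi^2$,

$$\phi\le Y'\le\sqrt{a+1}\,\phi\quad\text{on }(0,\infty).\tag{2.1}$$

Put

$$Z=Y(G_+),\qquad\sigma=\phi(G_+)\mathbf 1_{\{G>0\}},\qquad\rho=\sqrt{a+1}\,\big(1+\Gamma(3a+4)\big)^{1/3}.$$

**Lemma 2.** *For every real $y$,*

$$2\,\mathbf E\,\sigma^2(Z-y)_+\le\mathbf E\,Z(Z-y)_+^2.\tag{2.2}$$

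*For $s\ge0$ define $h>0$ by $\bar\Phi(s+h)=\bar\Phi(s)/e$, and put $\Delta=Y(s+h)-Y(s)$. Then*

$$\mathbf E(Z-Y(s))_+^3\le\rho^3\Delta^3\bar\Phi(s),\qquad\mathbf E(Z-Y(s))_+\ge\Delta\bar\Phi(s)/e.\tag{2.3}$$

**Proof.** Since $Y(s)/s$ is non-decreasing,

$$\frac{Y(s)}s\,(Y(s)-y)_+^2\ge2\int_0^s\frac{Y(v)Y'(v)}v\,(Y(v)-y)_+\,dv=2\int_0^s\phi^2(v)(Y(v)-y)_+\,dv.$$

Multiply by $se^{-s^2/2}/\sqrt{2\pi}$ and integrate over $s>0$. Fubini's theorem gives (2.2).

For $\lambda\ge1$ and $v\ge0$ we have $\phi(s+\lambda v)\le\lambda^a\phi(s+v)$. Hence (2.1) yields

$$Y(s+\lambda h)-Y(s)\le\sqrt{a+1}\,\lambda^{a+1}\Delta.$$

Convexity of $r$ gives $\mathbf P(G>s+\lambda h\mid G>s)\le e^{-\lambda}$ for $\lambda\ge1$. So, given $G>s$, the moment of order $3a+3$ of $\max(1,(G-s)/h)$ is at most $1+\Gamma(3a+4)$. This proves the first inequality in (2.3). For the second, restrict the expectation to $\{G>s+h\}$. ∎

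Fix $D\ge2$, put $\Lambda_0=D(e\rho)^{3/2}$, and consider variables $\zeta$ with

$$\mathbf P(|\zeta|>\phi(s))\le D\,\bar\Phi(s),\qquad s\ge0.\tag{2.4}$$

**Lemma 3.** *Let $\zeta$ satisfy (2.4), and let $\Sigma\ge0$ satisfy $\mathbf E(\Sigma-l)_+\le\mathbf E(\zeta^2-l)_+$ for all $l\ge0$. Let $X$ be bounded and $\Lambda\ge\Lambda_0$. Suppose that*

$$\mathbf E(X-z)_+^3\le\Lambda\,\mathbf E(Z-z)_+^3\quad\text{for all real }z,\tag{2.5}$$

*with equality at $z=y$. Then*

$$\mathbf E\,\Sigma(X-y)_+\le\Lambda\,\mathbf E\,\sigma^2(Z-y)_+.$$

**Proof.** Both sides of (2.5) are $C^2$ functions of $z$. Comparing their second derivatives at the point of contact gives

$$\mathbf E(X-y)_+\le\Lambda\,\mathbf E(Z-y)_+.\tag{2.6}$$

For $\eta\ge0$ let $\eta^\downarrow$ be its decreasing rearrangement on $(0,1)$. Put $\chi=(X-y)_+$ and $V(p)=\int_0^p\chi^\downarrow$. The formula

$$\int_0^p\eta^\downarrow=\inf_{l\ge0}\big(lp+\mathbf E(\eta-l)_+\big)$$

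shows that $\int_0^p\Sigma^\downarrow\le\int_0^p(\zeta^2)^\downarrow$ for all $p$. By the Hardy–Littlewood inequality and Hardy's lemma [15, Chapter 2],

$$\mathbf E\,\Sigma\chi\le\int_0^1\chi^\downarrow\Sigma^\downarrow\le\int_0^1\chi^\downarrow(\zeta^2)^\downarrow=\int_0^\infty V\big(\mathbf P(\zeta^2>l)\big)\,dl.$$

It is therefore enough to prove, for each $l\ge0$ and $p=\mathbf P(\zeta^2>l)$, that

$$V(p)\le\Lambda\,\mathbf E\big[(Z-y)_+;\ \sigma^2>l\big].\tag{2.7}$$

If $\phi^2\le l$ everywhere, then $p=0$ by (2.4). Otherwise $\{\sigma^2>l\}=\{G>s\}$ for some $s\ge0$, and $p\le D\bar\Phi(s)$. Indeed, if $s>0$ then $\phi^2(s)=l$, and if $s=0$ then $D\bar\Phi(s)\ge1$. Put $z=Y(s)$.

If $z\le y$, the right side of (2.7) equals $\Lambda\mathbf E(Z-y)_+$, and (2.7) follows from (2.6).

If $z>y$, we use $\chi\le(z-y)+(X-z)_+$, Hölder's inequality, (2.5) and (2.3):

$$\begin{aligned}V(p)&\le(z-y)p+p^{2/3}\,|(X-z)_+|_3\\&\le D(z-y)\bar\Phi(s)+D^{2/3}\Lambda^{1/3}e\rho\;\mathbf E(Z-z)_+\\&\le\Lambda\big[(z-y)\bar\Phi(s)+\mathbf E(Z-z)_+\big].\end{aligned}$$

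The last line is the right side of (2.7). ∎

**Theorem 4** (degree one). *Let $\zeta_1,\dots,\zeta_n$ be martingale differences satisfying (2.4), with $\phi\in\mathcal P(a)$ and $D\ge2$. Let $X_k=\sum_{i\le k}c_i\zeta_i$, where the $c_i$ are non-random and $\sum c_i^2\le1$. Then*

$$\mathbf E(X_n-y)_+^3\le\Lambda_0\,\mathbf E(Z-y)_+^3,\qquad y\in\mathbb R,\tag{2.8}$$

$$\mathbf P\big(\max_{k\le n}|X_k|>Y(s)\big)\le2e\rho^3\Lambda_0\,\bar\Phi(s),\qquad s\ge0.\tag{2.9}$$

**Proof.** After changing signs and deleting zero terms we may assume $c_i>0$.

In proving (2.8) we may also assume that the $\zeta_i$ are bounded. To see this, let $m_\pm=\mathbf E[\min((\zeta_i)_\pm,N)\mid F(i-1)]$ and replace $\zeta_i$ by

$$\frac{\min(m_+,m_-)}{m_+}\min((\zeta_i)_+,N)-\frac{\min(m_+,m_-)}{m_-}\min((\zeta_i)_-,N),\qquad 0/0=0.$$

These are bounded martingale differences of modulus at most $|\zeta_i|$. They converge to $\zeta_i$ almost surely as $N\to\infty$, so Fatou's lemma applies.

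Put $t_i=c_1^2+\dots+c_i^2$ and interpolate:

$$X(t)=X_{i-1}+\sqrt{t-t_{i-1}}\;\zeta_i\quad(t_{i-1}\le t\le t_i),\qquad H(t,y)=\mathbf E(X(t)-y)_+^3.$$

Let $\mu_i$ be the conditional law of $\zeta_i$ given $F(i-1)$, and let $\Sigma_i=\Sigma_{\mu_i}(\zeta_i)$. By Lemma 1, $\mathbf E(\Sigma_i-l)_+\le\mathbf E(\zeta_i^2-l)_+$ for $l\ge0$.

For $t\in(t_{i-1},t_i]$ put $\theta=\sqrt{t-t_{i-1}}$, and apply Lemma 1 conditionally to $f(x)=(X_{i-1}+\theta x-y)_+^2$. For the left derivative in $t$ we obtain

$$\partial_tH(t,y)=\frac3{2\theta}\,\mathbf E\,\zeta_i(X(t)-y)_+^2\le3\,\mathbf E\,\Sigma_i(X(t)-y)_+.\tag{2.10}$$

Fix $\varepsilon>0$ and put

$$\lambda(t)=\sqrt{\varepsilon+(1+\varepsilon)t},\qquad\bar H(t,y)=\mathbf E(\lambda(t)Z-y)_+^3>0.$$

The ratio $H/\bar H$ is continuous on $[0,t_n]\times\mathbb R$. It vanishes for large $y$, tends to $1$ uniformly in $t$ as $y\to-\infty$, and is at most $1$ at $t=0$.

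Suppose that its supremum $\Lambda$ exceeds $\Lambda_0$. Since $\Lambda_0>1$, the supremum is attained at a point $(t,y)$ with $t\in(t_{i-1},t_i]$ for some $i$. At this point $\partial_tH\ge\Lambda\,\partial_t\bar H$.

Put $\lambda=\lambda(t)$ and $y'=y/\lambda$. The variable $X=X(t)/\lambda$ satisfies (2.5) with equality at $y'$. By (2.10), Lemma 3 and (2.2),

$$\partial_tH\le3\lambda\,\mathbf E\,\Sigma_i(X-y')_+\le3\lambda\Lambda\,\mathbf E\,\sigma^2(Z-y')_+\le\tfrac32\lambda\Lambda\,\mathbf E\,Z(Z-y')_+^2.$$

But direct differentiation gives

$$\Lambda\,\partial_t\bar H=\tfrac32(1+\varepsilon)\lambda\Lambda\,\mathbf E\,Z(Z-y')_+^2,$$

which is strictly larger. This contradiction shows that $H\le\Lambda_0\bar H$. Take $t=t_n\le1$, use $Z\ge0$, and let $\varepsilon\to0$ to get (2.8).

With $h$ and $\Delta$ as in Lemma 2, Doob's inequality for the submartingale $(X_k-Y(s))_+^3$ gives

$$\mathbf P\big(\max_kX_k\ge Y(s+h)\big)\le\Delta^{-3}\,\mathbf E(X_n-Y(s))_+^3\le e\rho^3\Lambda_0\,\bar\Phi(s+h).$$

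The same bound holds for $-X_k$. This proves (2.9) at all points where $\bar\Phi\le1/(2e)$. At the remaining points the right side of (2.9) exceeds $1$. ∎

**Proof of Theorem 2.** By monotone convergence we may take $n<\infty$. For $d=1$ apply Theorem 4 with $D=2$.

For $d\ge2$ put $c_i=\big(\sum_{I:\,i_d=i}b^2(I)\big)^{1/2}$. Omitting the indices with $c_i=0$, we can write

$$Q(d,k)=\sum_{i\le k}c_i\zeta_i,\qquad\zeta_i=\xi(i,d)\,Q^{(i)}.$$

Here $Q^{(i)}$ is an $F(i-1)$-measurable form of degree $d-1$ whose coefficients have unit norm. By (1.3) and the induction hypothesis,

$$\mathbf P\big(|\zeta_i|>\phi_d(s)Y_{d-1}(s)\big)\le\big(2+C(d-1,a)\big)\bar\Phi(s).$$

We have $Y_{d-1}\in\mathcal P((d-1)(a+1))$, so $\phi=\phi_dY_{d-1}$ belongs to $\mathcal P(d(a+1)-1)$. In particular the $\zeta_i$ are integrable, and hence are martingale differences. The function $Y$ corresponding to this $\phi$ is $Y_d$, and (2.9) completes the induction. ∎

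## 3. Lower estimates.

**Proof of Theorem 3.** Condition (1.3) allows large differences on rare events. In our example all the differences are large when a driving random walk is already unusually high. We first work with Brownian motion and then discretize.

Constants denoted by $C$ may depend on $\phi_1,\dots,\phi_d$ and on the order $p$ of a moment, but on nothing else.

*Step 1. Deterministic estimates.* Put $\psi_k(u)=\phi_k(\sqrt u)$ and $y_k(u)=Y_k^2(\sqrt u)$. Fix $u_*\ge64$ so large that (1.5) holds for $s^2\ge u_*/4$. For $u\ge u_*/4$ and $k\ge1$,

$$y_k'=\psi_k^2y_{k-1},\qquad y_k''=\psi_k^2y_{k-1}'+2\psi_k\psi_k'y_{k-1},\tag{3.1}$$

$$0\le u\psi_k'\le C\psi_k,\qquad u|\psi_k''|\le C\psi_k',\qquad uy_k'\le Cy_k,\qquad uy_k''\le Cy_k'.\tag{3.2}$$

The second inequality in (3.2) comes from (1.5), and the others from membership in the classes $\mathcal P(\cdot)$. By Gronwall's lemma and (3.1), each function $h$ among $\psi_k,\psi_k',y_k,y_k',y_k''$ satisfies

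$$h(w)\le Ch(u)\qquad(u\ge u_*,\ \ u/4\le w\le4u).\tag{3.3}$$

Let

$$\Delta_k(u,w)=\psi_k(u)\psi_k(w^2/u)-\psi_k^2(w).$$

This function and its first derivative in $w$ vanish at $w=u$. For $|w-u|\le u/2$, its second derivative in $w$ is at most $C\psi_k(u)\psi_k'(u)/u$ in modulus, by (3.2) and (3.3). Hence

$$|\Delta_k(u,w)|\le C\psi_k(u)\psi_k'(u)\,\frac{(w-u)^2}u\qquad(u\ge u_*,\ \ |w-u|\le u/2).\tag{3.4}$$

*Step 2. Iterated integrals and conditioning.* Let $g>\sqrt{u_*}$ and $U=g^2$, and let $W$ be a standard Brownian motion. Put $f_k(u,w)=0$ for $u<u_*$, and

$$f_k(u,w)=\psi_k(u)\,\phi_k\big(\min(2g,\,w_+/\sqrt u)\big)\qquad(u_*\le u\le U).$$

Define

$$J_0=1,\qquad J_k(u)=\int_0^uJ_{k-1}(v)f_k(v,W_v)\,dW_v.$$

Let $\mathbf P^*$ be the probability conditioned on $\{U\le W_U\le U+1\}$, and let $\|\cdot\|_p$ be the norm in $L_p(\mathbf P^*)$. Since $r'(s)\ge s$,

$$\mathbf P(U\le W_U\le U+1)=\bar\Phi(g)-\bar\Phi(g+1/g)\ge(1-e^{-1})\bar\Phi(g).\tag{3.5}$$

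Write $W_u=uW_U/U+\beta_u$, where the Brownian bridge $\beta$ is independent of $W_U$. Under $\mathbf P^*$ we have $|W_u-u|\le u/U+|\beta_u|$, so

$$\|W_u-u\|_p\le C\sqrt u,\qquad u_*\le u\le U.\tag{3.6}$$

Let $\tau=\inf\{u\ge u_*:|W_u-u|\ge u/2\}$. The process $\beta_u/u$ is a Brownian motion in the time $1/u-1/U$. Kolmogorov's inequality gives

$$\mathbf P^*(\tau\le U)\le\mathbf P\Big(\sup_{u_*\le u\le U}|\beta_u|/u\ge\frac14\Big)\le\frac{16}{u_*}\le\frac14.\tag{3.7}$$

We use Itô's theorem on initial enlargement [16, Chapter VI]. In the Brownian filtration enlarged by $W_U$,

$$dW_v=d\widetilde W_v+\eta_v\,dv,\qquad\eta_v=\frac{W_U-W_v}{U-v}=\frac{W_U}U-\frac{\beta_v}{U-v},$$

where $\widetilde W$ is a Brownian motion on $[0,U]$. It remains one under $\mathbf P^*$, because the conditioning event belongs to the initial $\sigma$-field. The $J_k$ are limits in probability of Riemann sums, so neither the enlargement nor the conditioning changes them. Also $\|\eta_v\|_p\le C(1+(U-v)^{-1/2})$.

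Suppose that $p\ge2$ and that $F_v$ is progressively measurable with $\|F_v\|_{2p}\le h(v)$. The Burkholder–Davis–Gundy, Minkowski and Hölder inequalities give, for $u_*\le u\le U$,

$$\begin{aligned}\Big\|\int_{u_*}^uF_v\,dW_v\Big\|_p&\le C\Big(\int_{u_*}^uh^2\Big)^{1/2}+C\int_{u_*}^uh(v)\big(1+(U-v)^{-1/2}\big)dv\\&\le C\Big(\int_{u_*}^uh+\sup_{[u_*,u]}h\Big).\end{aligned}\tag{3.8}$$

*Step 3. Comparison of $J_k$ with $y_k(W)$.* Put $R_k(u)=J_k(u)-y_k(W_u)$ on $\{\tau>u\}$, and $R_k(u)=0$ elsewhere. We claim that for every $p\ge2$

$$\|R_k(u)\|_p\le Cy_k'(u),\qquad u_*\le u\le U.\tag{3.9}$$

We argue by induction on $k$, for all $p$ at once, starting from $R_0=0$. For $u_*\le v\le U$, on $\{\tau>v\}$, we have $f_k(v,W_v)=\psi_k(v)\psi_k(W_v^2/v)$. Itô's formula and (3.1) therefore give, on $\{\tau>u\}$,

$$R_k(u)=-y_k(W_{u_*})+\int_{u_*}^uF_v\,dW_v-\frac12\int_{u_*}^uy_k''(W_v)\,dv,\tag{3.10}$$

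where

$$F_v=\mathbf 1_{\{\tau>v\}}\big[R_{k-1}(v)f_k(v,W_v)+y_{k-1}(W_v)\Delta_k(v,W_v)\big].$$

By the induction hypothesis, (3.3), (3.4) and (3.6),

$$\|F_v\|_{2p}\le C\big(\psi_k^2y_{k-1}'+\psi_k\psi_k'y_{k-1}\big)(v)\le Cy_k''(v).$$

Both the integral and the supremum of $y_k''$ over $[u_*,u]$ are at most $Cy_k'(u)$, by (3.2) and the monotonicity of $y_k'$. So (3.8) bounds the norm of the stochastic integral in (3.10) by $Cy_k'(u)$.

On $\{\tau>u\}$, the last term of (3.10) is at most $Cy_k'(u)$ in modulus, by (3.3). The first term is at most $y_k(2u_*)\le Cy_k'(u_*)\le Cy_k'(u)$ in modulus. This proves (3.9).

By (3.7), (3.9) and Chebyshev's inequality, with $\mathbf P^*$-probability at least $1/2$ we have $\tau>U$ and $J_d(U)\ge y_d(W_U)-Cy_d'(U)$. Here $y_d(W_U)\ge y_d(U)$ and $y_d'(U)\le Cy_d(U)/U$. Together with (3.5) this gives a constant $C_*>0$, independent of $g$, such that

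$$\mathbf P\big(J_d(U)>y_d(U)(1-C_*/U)\big)\ge0.3\,\bar\Phi(g).\tag{3.11}$$

*Step 4. Discretization.* Keep $g$ fixed and put $\delta=U/n$. Let $\theta_0=0$, and let $\theta_i$ be the first time after $\theta_{i-1}$ at which $|W-W_{\theta_{i-1}}|=\sqrt\delta$. The variables

$$\varepsilon_i=(W_{\theta_i}-W_{\theta_{i-1}})/\sqrt\delta$$

are independent symmetric signs. The increments of $\theta_i$ are independent, with mean $\delta$ and variance $2\delta^2/3$. Hence $\max_{i\le n}|\theta_i-i\delta|\to0$ in probability as $n\to\infty$.

Let $F(i)$ be generated by $\varepsilon_1,\dots,\varepsilon_i$. Put $\xi(i,m)=0$ if $(i-1)\delta<u_*$, and otherwise

$$\xi(i,m)=\varepsilon_i\,\phi_m\big(\min(2g,(G_i)_+)\big),\qquad G_i=\frac{\varepsilon_1+\dots+\varepsilon_{i-1}}{\sqrt{i-1}}.$$

These are symmetrically distributed martingale differences. The quantity $T(\xi(i,m),\phi_m(s))$ vanishes for $s\ge2g$ and is at most $\frac12\mathbf P(G_i>s)$ for $0\le s<2g$. Only indices $i>nu_*/U$ are involved. By the uniform convergence of distribution functions in the central limit theorem, (1.3) holds for all large $n$.

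Take

$$b(I)=N_n^{-1}\prod_{m=1}^d\sqrt\delta\,\psi_m((i_m-1)\delta),$$

with $N_n>0$ chosen so that $b\in B$. Since the $\psi_m$ are non-decreasing,

$$N_n^2\le\int_{0<v_1<\dots<v_d<U}\ \prod_{m=1}^d\psi_m^2(v_m)\,dv=y_d(U).\tag{3.12}$$

We have $N_nQ_d=J_d^{(n)}(n)$, where $J_0^{(n)}=1$ and

$$J_k^{(n)}(i)=\sum_{l=1}^iJ_{k-1}^{(n)}(l-1)\,f_k\big((l-1)\delta,W_{\theta_{l-1}}\big)\,\big(W_{\theta_l}-W_{\theta_{l-1}}\big).$$

We show by induction on $k$ that $\max_{i\le n}|J_k^{(n)}(i)-J_k(i\delta)|\to0$ in probability. The last sum is the Itô integral, up to time $\theta_i$, of a predictable step process, which we set equal to zero after $\theta_n$. The function $f_k$ is bounded, and it is continuous off the line $u=u_*$. By the assertion for $k-1$, the step process converges in $L_2(0,\infty)$, in probability, to $J_{k-1}(v)f_k(v,W_v)\mathbf 1_{\{v\le U\}}$. The integrals then converge uniformly in probability. Continuity of $J_k$ gives the assertion for $k$.

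*Step 5. Conclusion.* Given $s\ge\sqrt{u_*}$, choose $g>s$ with $g-C_*/g=s$. Since $Y_d(v)/v$ is non-decreasing,

$$Y_d(g)(1-C_*/g^2)=Y_d(g)\,s/g\ge Y_d(s)>0.$$

By (3.11), (3.12) and the convergence just proved, for large $n$

$$\mathbf P\big(Q_d>Y_d(s)\big)\ge\tfrac14\bar\Phi(g)\ge\tfrac14e^{-2C_*}\bar\Phi(s).$$

The last step uses $r(g)-r(s)\le(g+1)(g-s)\le2C_*$. For $s<\sqrt{u_*}$, use the example built for $\sqrt{u_*}$ and decrease the constant. ∎

## 4. Application to Weibull tails.

**Proof of Theorem 1.** By homogeneity we may take $K(m)=1$. Put $\alpha_m=1/q(m)$ and $\phi_m=r^{\alpha_m}$. If $\alpha_m=0$, this function is constant. Otherwise

$$\frac{s\phi_m'}{\phi_m}=\alpha_m\frac{sr'}r,\qquad\frac{s\phi_m''}{\phi_m'}=(\alpha_m-1)\frac{sr'}r+\frac{sr''}{r'},$$

and both expressions are bounded. So Theorems 2 and 3 apply.

Condition (1.1) implies (1.3). For symmetric variables the converse holds too: at the levels $x<\phi_m(0)$, which (1.3) does not cover, the bound in (1.1) exceeds $1/2$. Consequently

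$$c\,e^{-r(s)}\le S(\vec q,Y_d(s))\le C\,e^{-r(s)},\qquad s\ge0,\tag{4.1}$$

and the upper bound also holds for $Q_d^*$.

It remains to express $r=r(s)$ through $x=Y_d(s)$. By (1.6),

$$s^2=2r-\log r+O(1),\qquad d(s^2)=(2+O(1/r))\,dr.$$

Put $\gamma_k=1/M_k$. Let $\nu_1=1/2$ if $\alpha_1=0$ and $\nu_1=0$ otherwise, and let

$$\nu_k=\nu_{k-1}\,\frac{\gamma_{k-1}}{\gamma_{k-1}+\alpha_k},\qquad k\ge2.$$

Then $\nu_d=\nu$. We claim that, as $s\to\infty$,

$$Y_k^2(s)=\frac{r^{2\gamma_k}}{\gamma_1\cdots\gamma_k}\Big(1-2\gamma_k\nu_k\frac{\log r}r+O(1/r)\Big).\tag{4.2}$$

If $\alpha_1=0$, then $Y_1^2=s^2$. If $\alpha_1>0$, integration of $r^{2\alpha_1}(2+O(1/r))$ gives $Y_1^2=r^{2\gamma_1}/\gamma_1+O(r^{2\gamma_1-1})$. In both cases (4.2) holds for $k=1$.

For $k\ge2$, (1.4) and the induction hypothesis give

$$\frac{dY_k^2}{dr}=\frac2{\gamma_1\cdots\gamma_{k-1}}\Big(r^{2\gamma_k-1}-2\gamma_{k-1}\nu_{k-1}\,r^{2\gamma_k-2}\log r+O(r^{2\gamma_k-2})\Big).$$

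Since $2\gamma_k-1=2(\gamma_{k-1}+\alpha_k)>0$, integration yields (4.2).

Take $k=d$ and recall that $A^2=1/(\gamma_1\cdots\gamma_d)$. We obtain

$$L=(Y_d(s)/A)^M=r-\nu\log r+O(1),$$

and hence $r=L+\nu\log(1+L)+O(1)$. This last relation also holds on bounded ranges of $s$. Since $Y_d$ maps $[0,\infty)$ onto itself, (4.1) gives (1.2). ∎

**Remark 1.** Theorems 2 and 3 also cover tails with logarithmic corrections, of the kind considered in [1]. Let the tail bound be $e^{-N(x)}$, where $N$ is a $C^2$ bijection of $(0,\infty)$ with $N'>0$. Suppose that $N/(xN')$ and $N|N''|/(N')^2$ are bounded for large $x$. The chain rule shows that $\phi=N^{-1}\circ r$ belongs to some $\mathcal P(a)$ and satisfies (1.5). An example is $N(x)=x^q\log^\kappa(x_0+x)$, with $0<q<\infty$, $\kappa$ real and $x_0$ large enough.

## 5. Moment estimates.

**Corollary.** *Let the suprema below be taken over all $n$, all $b\in B$ and all families satisfying (1.1). Then, as $p\to\infty$,*

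$$\sup|Q_d|_p\sim\sup|Q_d^*|_p\sim A\Big(\frac p{eM}\Big)^{1/M}.$$

*Moreover, $\sup\mathbf E\exp\big(\lambda(|Q_d|/A)^M\big)$ is finite for $\lambda<1$ and infinite for $\lambda>1$.*

**Proof.** Theorem 1 gives $\mathbf P\big((Q_d^*/A)^M>L\big)\le C_2e^{-L}$. Integration proves the finiteness for $\lambda<1$, and also the bound

$$\mathbf E(Q_d^*)^p\le C_2A^p\,\Gamma(1+p/M).$$

In the other direction, $\sup\mathbf E|Q_d|^p\ge x^pS(\vec q,x)$. Choose $x$ so that $L=p/M$, and compare the two bounds by Stirling's formula. Finally, for $\lambda>1$ we have $e^{\lambda L}S(\vec q,x)\to\infty$ as $x\to\infty$. ∎

**Remark 2.** Rio [5] proved that $|\sum\zeta_i|_p^2\le(p-1)\sum|\zeta_i|_p^2$ for martingale differences and $p\ge2$. For $d=1$ and $q<\infty$ this gives an upper bound asymptotic to $K\sqrt p\,(p/(eq))^{1/q}$. By the Corollary, the true supremum is asymptotically this bound multiplied by $e^{-1/2}(1+q/2)^{1/q}$, which is less than $1$.

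**Remark 3.** The examples in Theorem 3, including their length $n$, depend on the level $s$. No lower bound is claimed for a prescribed $n$ or $b$. We also do not decide whether $S(\vec q,x)(1+L)^\nu e^L$ has a limit as $x\to\infty$.
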